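# Rational Election from the Order of Random Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational uniform consensus of Zhang, Shen and Zhao elects the agent with the second largest random proposal. This rule is fair whatever the common continuous law of the proposals, but one agent can raise its chance from $1/n$ to more than $1/e$. We ask which rules that do not know the law are exactly fair and in equilibrium, when $n$ agents submit proposals in simultaneous public draws. A Nash equilibrium with one draw exists if and only if $n$ is composite and $n\ne4$. Against coalitions that leave $h\ge2$ agents honest, the optimal expected number of draws is $\log_2 n+O(1)$ if $h<n^{1/3}$, at least $2-o(1)$ if $h\le(1-\varepsilon)\sqrt n$, and $1+o(1)$ if $h\ge(2+\varepsilon)\sqrt n$. The last bound comes from a rule that is not computationally efficient. The proofs give new bounds on $(n-h)$-wise uniform distributions of permutations. Their smallest support is exactly $n!/2$ for $2\le h<n^{1/3}+1$. It is at least $n!/\mathrm{poly}(n)$ for $h\le(2-\varepsilon)\sqrt n$, and at most $2^{-\Omega(\sqrt n)}n!$ for $h\ge(2+\varepsilon)\sqrt n$.

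**Index Terms:** Consensus; Game Theory; Leader Election; Random Permutations; Distributed Computing

## 1. Introduction

Rational agents who disagree on a value can settle the matter by electing one of themselves at random. In the protocol of Zhang, Shen and Zhao [1], each agent secret-shares a random number, called its *proposal*. After omission failures have been resolved, the proposals of the decision set are opened and sorted, and the second largest wins.

The law of the proposals is not specified in [1], and for fairness it does not matter. Independent samples from any continuous law come in a uniformly random order. The usual alternative, adding the proposals modulo $n$, relies on the residues being exactly uniform.

For incentives, however, the second largest proposal is a poor choice. An agent that submits a high but not extreme number wins with constant probability. This raises the question of whether any rule can be an equilibrium while staying independent of the law, and how many honest agents it needs.

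We study the election by itself. The participants are fixed, and commitment and opening are treated as reliable. Our contributions are the following.

- We show that one draw of proposals suffices for a Nash equilibrium exactly when $n$ is composite and $n\neq4$. For prime $n$, no bounded number of draws suffices.
- We show that $\Theta(\sqrt n)$ honest agents are necessary and sufficient to elect in $1+o(1)$ expected draws. With fewer than $n^{1/3}$ honest agents, it is optimal within two draws to ignore everything except the parity of each order.
- We identify the number of unbiasable bits per draw with the largest entropy deficit of an $(n-h)$-wise uniform permutation, where $h$ agents are honest. This number is $O(\log n)$ for $h\le(2-\varepsilon)\sqrt n$ and $\Omega(\sqrt n)$ for $h\ge(2+\varepsilon)\sqrt n$.

### 1.1 Related Work

The relevant work falls into three groups. The first is rational election. Abraham, Dolev and Halpern [2] elect by a modular sum, which resists any coalition in one simultaneous draw when the law is known to be uniform. Halpern and Vilaça [3] use such sums under crash failures. Chung et al. [4] study elections in which no coalition can raise its total chance of winning. Our lower bounds measure the price of not relying on the law.

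The second is randomness extraction. Von Neumann [5] and Elias [6] obtain exact bits from samples of an unknown law, with no adversary. Chor et al. [7] allow an adversary to fix some inputs, but the remaining inputs are uniform bits. Our problem has both difficulties. We use the symmetrization argument of Halmos [8] and adapt the feedback scheme of Horstein [9].

The third is $t$-wise uniform permutations. Kuperberg, Lovett and Peled [10] prove that families of size $n^{O(t)}$ exist, and Finucane, Peled and Yaari [11] give a recursive construction. These bounds are trivial for $t=n-h$ close to $n$. The best earlier general lower bound that we know in this range is $n!/h!$ [10, 12]. We replace $h!$ by $2$ for $h<n^{1/3}+1$, and by a polynomial in $n$ for $h\le(2-\varepsilon)\sqrt n$.

Our three estimates have counterparts on the Boolean cube: the bounds of Fon-Der-Flaass [13] and Khalyavin [14], the eigenvalue bound of Friedman [15], and the covering argument of Navon and Samorodnitsky [16]. Obtaining small support from a vertex of a polytope is also a known device [17].

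### 1.2 Road Map

Section 2 defines draws, rules and incentives. Section 3 gives the protocols, proves them correct, and proves the lower bounds. Section 4 lists what remains open.

## 2. Model

The agents are $N=\{1,\dots,n\}$, with $n\ge2$. Logarithms are to base 2, and $\operatorname{Ent}$ denotes Shannon entropy.

### 2.1 Proposal Model

In a *draw*, all agents simultaneously submit numbers in $[0,1]$, which then become public. A *history* is a finite sequence of draws.

Before each draw, an *environment* chooses a probability density $\varphi$ on $[0,1]$, bounded above and bounded away from zero. Its choice may depend on the history. Honest agents sample independently from $\varphi$. All maps are assumed measurable.

The *order* of a draw is the permutation $\sigma\in S_n$ in which $\sigma(i)$ is the rank of agent $i$. Ties are broken by identity.

### 2.2 Election

A *rule* maps a history either to an outcome in $\{1,\dots,m\}$ or to a request for another draw. It may use the submitted numbers in any way. It is not told $\varphi$ and has no other randomness.

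- A rule is **fair** if, in every environment, honest play gives each outcome probability $1/m$.
- Its **cost** is the expected number of draws under honest play with uniform $\varphi$.
- An **election** is a fair rule with $m=n$. Its outcome is the *winner*.

### 2.3 Rational Agents

A coalition $K$ knows the history and $\varphi$, and may submit any numbers. It does not see the honest submissions of the current draw.

**Definition 1.** An election is *$h$-resilient* if, in every environment, no coalition $K$ with $|K|\le n-h$ can make the winner belong to $K$ with probability above $|K|/n$. For $h=n-1$ we call it a *Nash equilibrium*. A rule is *$h$-unbiased* if every outcome has probability $1/m$ in every environment, whatever such a coalition does.

An unbiased election is resilient, and it is an equilibrium for any utilities that depend only on the winner.

Resilience is the natural condition under the utilities of [1], when the members of $K$ share a preference and the others have independent, uniformly random preferences. The deviations in our lower bounds terminate almost surely, so a penalty for non-termination would not deter them.

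Suppose a rule reads only the orders and has one of these properties for uniform $\varphi$. Then it has that property in every environment, as one sees by applying the distribution function of $\varphi$ to each draw. For such rules, our lower bounds therefore hold even when the law is known.

## 3. Rational Election from Random Proposals

### 3.1 Election Protocols

We begin with the rule of [1].

**Proposition 1.** *For $n\ge3$, if the second largest proposal wins, one deviating agent can win with probability above $1/e>1/n$.*

*Proof.* The agent submits the quantile $u=1-\frac1{n-1}$ of the law. It wins when exactly one other proposal is larger. This has probability
$$(n-1)(1-u)u^{n-2}=\Big(1-\frac1{n-1}\Big)^{n-2}>\frac1e.\qquad\square$$

The deviation is undetectable, and it remains profitable for proposals uniform on a sufficiently large finite range. For such proposals, the equilibrium claim of [1, Theorem 3] fails at deviation Type 3, already without failures.

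Our first protocol uses one draw and requires $n\mid(n-1)!$.

> **Algorithm 1.**
> 1. Make one draw, with order $\sigma$.
> 2. Shift all ranks cyclically modulo $n$ until agent 1 has rank 1.
> 3. Let $k\in\{0,\dots,(n-1)!-1\}$ be the lexicographic index of the result among the orders in which agent 1 has rank 1.
> 4. Elect agent $1+(k\bmod n)$.

Our second protocol uses the signs of successive orders as coin flips. Knuth and Yao [18] show that any distribution $p$ on a finite set can be sampled exactly with at most $\operatorname{Ent}(p)+2$ fair bits in expectation. Running their procedure on these signs will be called *sampling $p$ by signs*.

The protocol has a table that assigns to each $\sigma\in S_n$ a distribution $p(\sigma)$ on the $m$ outcomes. The table is constructed in Theorem 1.

> **Algorithm 2.**
> 1. Make one draw, with order $\sigma$.
> 2. If $p(\sigma)$ is concentrated on one outcome, output it.
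> 3. Otherwise, sample $p(\sigma)$ by signs in further draws.

### 3.2 Proof of the Protocols

We use the following notation.

- $\mathbb E g$ is the average of $g:S_n\to\mathbb R$, and $\langle f,g\rangle=\mathbb E[fg]$.
- $S_H$ is the group of permutations that fix all agents outside $H$. Thus $\sigma S_H$ consists of the orders that agree with $\sigma$ outside $H$.
- A *density* on $S_n$ is a function $f\ge0$ with $\mathbb Ef=1$.

**Definition 2.** A function $g$ on $S_n$ is *$h$-flat* if its average on every coset $\sigma S_H$ with $|H|=h$ equals $\mathbb Eg$.

Flatness passes to larger $h$ and is preserved by left and right translation. A density is $h$-flat exactly when its distribution is *$(n-h)$-wise uniform*, meaning that the ranks of any $n-h$ agents are distributed as in a uniform permutation.

**Lemma 1.** *If at least $h$ agents are honest and $g$ is $h$-flat, then the order $\sigma$ of the next draw gives $g(\sigma)$ expectation $\mathbb Eg$, conditionally on the history.*

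*Proof.* Let $H$ be the honest set. Condition also on the coalition's numbers and on the unordered set of honest numbers. Almost surely no honest number is involved in a tie. The honest numbers are assigned to $H$ uniformly, so $\sigma$ is uniform on a coset of $S_H$. $\square$

The sign is 2-flat with mean zero. Hence two honest agents make successive signs independent fair bits. Sampling the uniform distribution by signs is therefore a 2-unbiased rule of cost at most $\log m+2$.

**Lemma 2.** *If $n\mid(n-1)!$, Algorithm 1 is $(n-1)$-unbiased.*

*Proof.* Fix an agent $i$ and a rank $r$. Among the $n$ cyclic shifts of any order, exactly one gives rank $r$ to $i$. So on the coset $\{\sigma:\sigma(i)=r\}$, the index $k$ takes each value once. The indicator of each outcome is thus $(n-1)$-flat with mean $1/n$, and Lemma 1 applies. $\square$

We need some standard representation theory [19]. There is an orthogonal decomposition $\mathbb R^{S_n}=\bigoplus_\lambda W_\lambda$ over the partitions $\lambda$ of $n$. Here $W_\lambda$ is spanned by the matrix coefficients of the irreducible representation $V_\lambda$, and $W_{(n)}$ consists of the constants. The *content* of the box in row $i$ and column $j$ is $j-i$.

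- **(R1)** $V_\lambda$ has a nonzero $S_H$-fixed vector if and only if $\lambda_1\ge|H|$.
- **(R2)** Multiplication by the sign maps $W_\lambda$ onto $W_{\lambda'}$, where $\lambda'$ is the transpose. Every $V_\lambda$ with at most $c$ rows occurs in the action of $S_n$ on words in $\{1,\dots,c\}^n$.
- **(R3)** The sum of all transpositions acts on $V_\lambda$ as the sum of the contents of $\lambda$. Every eigenvalue of $\sum_{j<n}(j\;n)$ on $V_\lambda$ is the content of a box of $\lambda$.

**Lemma 3.** *A function $g$ is $h$-flat with mean zero if and only if $g\in\bigoplus_{\lambda_1<h}W_\lambda$.*

*Proof.* The condition says that $g$ is orthogonal to every function fixed by right translation under some $S_H$ with $|H|=h$. By (R1), $W_\lambda$ contains no nonzero such function when $\lambda_1<h$. When $\lambda_1\ge h$, the fixed vectors of the groups $S_H$ span a nonzero invariant subspace of $V_\lambda$, hence all of $V_\lambda$. The fixed functions then span $W_\lambda$. $\square$

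Put $D=\sum_{\lambda_1\ge h}(\dim V_\lambda)^2$. By Lemma 3, being $h$-flat with a prescribed mean amounts to $D$ linear equations.

By Schensted's theorem [20], $D/n!$ is the probability that a uniform permutation has an increasing subsequence of length $h$. Its upper tail is known [21]: for each $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,
$$D/n!\le2^{-\delta\sqrt n}\quad\text{whenever }h\ge(2+\varepsilon)\sqrt n.\tag{1}$$

**Theorem 1.** *For $2\le h\le n$ and every $m$, some table makes Algorithm 2 an $h$-unbiased rule of cost at most $1+m(\log m+2)D/n!$.*

*Proof.* Consider the polytope of arrays $p_a(\sigma)\ge0$ such that $\sum_ap_a(\sigma)=1$ for each $\sigma$ and each $p_a$ is $h$-flat with mean $1/m$. It contains the constant array. It is cut out of the nonnegative orthant by at most $n!+mD$ equations, so a vertex has at most $n!+mD$ nonzero entries.

Take a vertex as the table. Every $\sigma$ has a nonzero entry, so at most $mD$ orders have more than one. Under honest play, Step 3 is reached with probability at most $mD/n!$, which gives the cost.

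Whatever the coalition does, outcome $a$ has probability $p_a(\sigma)$ given the first order. By Lemma 1, its overall probability is $1/m$. $\square$

The table has $n!$ rows, and we claim no efficient way to evaluate it. A coalition may make Step 3 more likely. It cannot bias the outcome or raise the expected number of draws above $\log m+3$.

### 3.3 Proof of the Lower Bounds

We first bound how concentrated a flat density can be.

**Theorem 2.** *Let $2\le h\le n$, put $c=h-1$, and let $f$ be an $h$-flat density.*

*(a) If $c^3<n$, then $\mathbb Ef^2\le2$.*

*(b) If $c^2<n$, then $\mathbb Ef^2\le1+\dfrac{c(n-1)}{n-c^2}$.*

*(c) If $1\le r<n$ is an integer and $c\le2\sqrt{n-r}\,\cos\dfrac{\pi}{r+2}$, then $\mathbb Ef^2\le n^{r+1}$.*

*Proof.* Put $g=f-1$. By Lemma 3, $g$ lies in the components with at most $c$ columns.

*Part (a).* By (R2), $G=\operatorname{sgn}\cdot g$ is a linear combination of indicators $\mathbf 1[w\circ\sigma=u]$, where $u$ and $w$ are words over $c$ letters. A product of three such indicators is an indicator of the same form over $c^3$ letters.

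Since $c^3<n$, the word $u$ of that product has equal letters at two positions $i\neq j$. The product is then invariant under $\sigma\mapsto\sigma(i\;j)$, so it is orthogonal to the sign. Therefore
$$\mathbb Eg^3=\langle\operatorname{sgn},G^3\rangle=0.\tag{2}$$
Using $f\ge0$ and $\mathbb Eg=0$, we obtain
$$0\le\mathbb E[f(f-2)^2]=\mathbb E[g^3-g^2-g+1]=1-\mathbb Eg^2.$$
Hence $\mathbb Ef^2=1+\mathbb Eg^2\le2$.

*Part (b).* If $\lambda$ has at most $c$ columns, its content sum is
$$\sum_i\binom{\lambda_i}2-\sum_j\binom{\lambda'_j}2\le\frac{n(c-1)}2-\frac{n^2/c-n}2=-\frac{n(n-c^2)}{2c}.$$
Let $Af(\sigma)=\sum_{i<j}f(\sigma(i\;j))$. Nonnegativity of $f$ and (R3) give
$$0\le\langle f,Af\rangle\le\binom n2-\frac{n(n-c^2)}{2c}\,\mathbb Eg^2,$$
which rearranges to the claim.

*Part (c).* Let $Jf(\sigma)=\sum_{j<n}f(\sigma(j\;n))$. Put $q=n-r$, $\alpha=\pi/(r+2)$ and $\theta=2\sqrt q\cos\alpha\ge c$. The numbers $w_k=q^{-k/2}\sin((k+1)\alpha)$ are positive for $0\le k\le r$ and satisfy
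$$w_{-1}=w_{r+1}=0,\qquad w_{k-1}+qw_{k+1}=\theta w_k.$$

Consider the products $(j_1\;n)\cdots(j_k\;n)$ with $0\le k\le r$ and distinct $j_1,\dots,j_k<n$. Different sequences give different permutations, and there are at most $n^r$ of them. Let $w$ equal $w_k$ on products of length $k$ and zero elsewhere.

Under right multiplication by the $(j\;n)$, a product of length $k\ge1$ has a neighbour of length $k-1$. A product of length $k<r$ has $n-1-k\ge q$ neighbours of length $k+1$. Thus $Jw\ge\theta w$ pointwise.

Rescale $w$ to have sum 1, and define
$$F(\sigma)=\sum_\tau f(\tau)\,w(\tau^{-1}\sigma)=\sum_\tau w(\tau)\,f(\sigma\tau^{-1}).$$
The first expression shows that $JF\ge\theta F$. The second shows that $F$ is an $h$-flat density. By Lemma 3 and (R3),
$$c\,\mathbb EF^2\le\langle F,JF\rangle\le(n-1)+(c-1)(\mathbb EF^2-1),$$
so $\mathbb EF^2\le n$.

Finally, square the second expression and discard the nonnegative cross terms. This gives
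$$\mathbb EF^2\ge\sum_\tau w(\tau)^2\,\mathbb Ef^2\ge n^{-r}\,\mathbb Ef^2,$$
and (c) follows. $\square$

For $2\le h\le n$, let $s(n,h)$ be the smallest support size of an $(n-h)$-wise uniform distribution on $S_n$. Let
$$C(n,h)=\max\{\mathbb E[f\log f]: f\text{ is an $h$-flat density}\}$$
be the largest entropy deficit of such a distribution.

**Corollary 1.** *Fix $\varepsilon>0$.*

1. *If $(h-1)^3<n$, then $s(n,h)=n!/2$ and $C(n,h)=1$. Moreover, every nonempty $(n-h)$-wise uniform subset of $S_n$ has size $n!/2$ or $n!$.*
2. *If $h\le(2-\varepsilon)\sqrt n$, then $s(n,h)\ge n!/n^{O_\varepsilon(1)}$ and $C(n,h)=O_\varepsilon(\log n)$.*
3. *If $h\ge(2+\varepsilon)\sqrt n$, then $s(n,h)\le2^{-\Omega_\varepsilon(\sqrt n)}n!$ and $C(n,h)=\Omega_\varepsilon(\sqrt n)$.*

*Proof.* Jensen's inequality gives
$$\log\frac{n!}{|\operatorname{supp}f|}\le\mathbb E[f\log f]\le\log\mathbb Ef^2.$$

For the first item, use Theorem 2(a), and note that $1+\operatorname{sgn}$ attains the bounds. For a subset of size $\mu n!$, equation (2) reads $(1-\mu)(1-2\mu)/\mu^2=0$.

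For the second item, use Theorem 2(c) with a sufficiently large constant $r$.

For the third, a vertex of the polytope of $h$-flat densities has support of size at most $D$, and (1) applies. $\square$

We now show that an arbitrary rule can make progress only through flat densities, even if it reads the numbers themselves.

Let draws continue, ignored, after the rule stops. Let $M_a(y)$ be the probability of outcome $a$ after history $y$, when all later draws are honest and uniform. For a fair rule, $M(y)$ is a probability vector for almost every $y$.

For a draw $x$, write $x\tau=(x_{\tau(1)},\dots,x_{\tau(n)})$. If $z$ is increasing, then $z\sigma$ has order $\sigma$.

**Lemma 4.** *Let $|K|\le n-h$ and $H=N\setminus K$. For an $h$-resilient election put $\psi=\sum_{a\in K}M_a$. For an $h$-unbiased rule put $\psi=M_a$, for any outcome $a$. In both cases, for almost every history $y$ of each length and almost every draw $x$,*
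$$\frac1{|H|!}\sum_{\tau\in S_H}\psi(y,x\tau)=\psi(y).\tag{3}$$

*Proof.* Fix a measurable set $Y$ of histories of one length, an admissible density $\varphi$, and a bounded probability density $b$ on $[0,1]^K$.

In the draw immediately after a history in $Y$, let the environment choose $\varphi$ and let $K$ sample from $b$. Let all other draws be honest and uniform. Compared with honest uniform play, the probability measured by $\psi$ changes by
$$L(b,\varphi)=\int_Y\int\big(\psi(y,x)-\psi(y)\big)\,b(x_K)\prod_{i\in H}\varphi(x_i)\,dx\,dy.$$

The hypothesis gives $L(b,\varphi)\le0$, and fairness gives $L(\varphi^{\otimes K},\varphi)=0$. For small $\eta>0$, the function $(\varphi^{\otimes K}-\eta b)/(1-\eta)$ is also a bounded probability density. Applying the inequality to it gives $L(b,\varphi)\ge0$. Hence $L(b,\varphi)=0$.

For fixed $Y$ and $b$, the expression $L$ is a homogeneous polynomial in $\varphi$. It vanishes on the open cone of bounded functions with positive infimum, so it vanishes identically. By polarization, the difference between the two sides of (3) is orthogonal to every product $\mathbf 1_Y(y)\,b(x_K)\prod_{i\in H}\varphi_i(x_i)$ with bounded $\varphi_i$. That difference is therefore zero almost everywhere. $\square$

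**Theorem 3.** *A Nash equilibrium election with one draw exists if and only if $n$ is composite and $n\ne4$. If $n$ is prime, none exists with any bounded number of draws.*

*Proof.* Suppose the rule stops within $R$ draws. Then $M_1\in\{0,1\}$ on histories of length $R$. Apply (3) with $K=\{1\}$, backwards from length $R$. At the empty history, we find that $((n-1)!)^R/n$ is an integer.

This is impossible for prime $n$. For $R=1$ it says that $n\mid(n-1)!$, which holds exactly for composite $n\neq4$. Lemma 2 gives the converse. $\square$

Resilience appears to let a coalition move probability among its own members. The next lemma shows that one more honest agent removes this freedom.

**Lemma 5.** *For almost every history $y$ and increasing vector $z$, the function $P_a(\sigma)=M_a(y,z\sigma)$ has mean $M_a(y)$ and is*

- *$h$-flat, if the rule is $h$-unbiased;*
- *$(h+1)$-flat, if the rule is an $h$-resilient election and $h<n$.*

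*Proof.* The first statement is Lemma 4.

For the second, put $g_a=P_a-M_a(y)$. Since $\sum_{a\in N}g_a=0$, Lemma 4 shows that $\sum_{a\in H}g_a$ sums to zero on every coset of $S_H$ whenever $|H|\ge h$. Fix an agent $a$ and a set $H$ with $|H|=h+1$.

- *Case 1: $a\in H$.* Each coset of $S_H$ is a union of cosets of $S_{H\setminus\{a\}}$. Subtracting the identity for $H\setminus\{a\}$ from the identity for $H$ shows that $g_a$ sums to zero on it.
- *Case 2: $a\notin H$.* Given a coset $\sigma S_H$, put $B=H\cup\{a\}$ and $Q=\sigma S_B$. Partition $Q$ into the sets $Q_j=\{\tau\in Q:\tau(j)=\sigma(a)\}$ for $j\in B$. Each $Q_j$ is a coset of $S_{B\setminus\{j\}}$. By Case 1, $g_a$ sums to zero on every coset of $S_{B\setminus\{j\}}$ with $j\ne a$. It therefore sums to zero on those $Q_j$ and on $Q$. By subtraction, it sums to zero on $Q_a=\sigma S_H$.

Thus $g_a$ is $(h+1)$-flat with mean zero. $\square$

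**Theorem 4.** *Let $2\le h\le n$.*

1. *Every $h$-unbiased rule with $m$ outcomes has cost at least $\log m/C(n,h)$.*
2. *For $h<n$, every $h$-resilient election has cost at least $\log n/C(n,h+1)$.*
3. *For fixed $n,h$ and $m\to\infty$, there are $h$-unbiased rules of cost $(1+o(1))\log m/C(n,h)$.*

*Proof.* Let $P(\sigma)$ be probability vectors with mean $M$, and put $f_a=P_a/M_a$ when $M_a>0$. Then
$$\operatorname{Ent}(M)-\mathbb E\operatorname{Ent}(P)=\sum_{a:M_a>0}M_a\,\mathbb E[f_a\log f_a].\tag{4}$$

*Items 1 and 2.* Under honest uniform play, the order of a draw is uniform and independent of its sorted values. By Lemma 5 and (4), each draw made before stopping lowers the expected entropy of $M(y)$ by at most $C(n,h)$, or $C(n,h+1)$ respectively. Later draws do not change it.

The entropy starts at $\log m$. After $r$ draws its expectation is at most $\log m$ times the probability of not having stopped, which tends to zero. Summing over draws proves both bounds.

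*Item 3.* Let $f$ attain $C=C(n,h)\ge1$, and fix $0<\eta<1/n!$. Maintain a probability vector $M$, initially uniform, and repeat the applicable step.

- *Some $M_a\ge\eta$.* Sampling by signs, output $a$ with probability $M_a$. Otherwise condition $M$ on the remaining outcomes. This takes at most three expected draws.
- *All $M_a<\eta$.* Divide $[0,1]$ into consecutive intervals of lengths $M_a$. Also divide it into $n!$ equal intervals indexed by $\tau\in S_n$. Let $M_{a,\tau}$ be the length of the overlap. Make a draw with order $\sigma$, and replace $M_a$ by $\sum_\tau M_{a,\tau}f(\tau\sigma)$.

In the second step, the new coordinates sum to $\mathbb Ef=1$, and each is $h$-flat with mean $M_a$. By Lemma 1, $M$ is a martingale under every permitted coalition strategy.

Fewer than $n!$ outcomes are split between intervals, and their total mass is at most $n!\eta$. Every other outcome contributes $M_aC$ to (4), and all contributions are nonnegative. So under honest play, the second step lowers the expected entropy by at least $(1-n!\eta)C$.

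The first step does not raise the expected entropy. It stops the rule with probability at least $\eta$, so it occurs at most $1/\eta$ times in expectation. The cost is therefore at most
$$\frac{\log m}{(1-n!\eta)C}+\frac3\eta.$$

To ensure termination under deviations, cut the process off after a fixed number of steps and sample $M$ by signs. A sufficiently late cutoff adds at most 1 to the cost. The martingale property now makes the rule $h$-unbiased. Letting $m\to\infty$ and then $\eta\to0$ completes the proof. $\square$

Thus $C(n,h)$ is exactly the number of unbiasable bits per draw, and Corollary 1 locates its transition at $2\sqrt n$. For a single election we obtain the following.

**Theorem 5.** *For $2\le h<n$, let $T(n,h)$ be the infimum of the costs of $h$-resilient elections. Fix $\varepsilon>0$.*

1. *If $h^3<n$, then $\log n\le T(n,h)\le\log n+2$.*
2. *If $h\le(1-\varepsilon)\sqrt n$, then $T(n,h)\ge2-O_\varepsilon(1/\log n)$.*
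3. *If $h\ge(2+\varepsilon)\sqrt n$ and $n$ is large, then $T(n,h)\le1+2^{-\Omega_\varepsilon(\sqrt n)}$.*

*Both upper bounds are achieved by $h$-unbiased rules that read only the orders.*

*Proof.* In the first range, Corollary 1 gives $C(n,h+1)=1$. Theorem 4 gives the lower bound, and sampling by signs gives the upper bound.

In the second range, Theorem 2(b) with $c=h$ gives $C(n,h+1)\le\frac12\log n+O_\varepsilon(1)$, and Theorem 4 applies again.

The third item follows from Theorem 1 with $m=n$ and from (1). $\square$

## 4. Conclusion

The order of random proposals can support an exactly fair equilibrium, although electing the second largest does not. With one draw and one deviator, the only obstruction is whether $n$ divides $(n-1)!$. With coalitions, electing in $1+o(1)$ expected draws takes $\Theta(\sqrt n)$ honest agents.

Several questions remain open. (a) Does $C(n,h)$ stay bounded for $n^{1/3}\le h\le(2-\varepsilon)\sqrt n$? If so, a single election needs $\Omega(\log n)$ draws throughout that range. (b) Can the table of Algorithm 2 be evaluated in polynomial time? (c) Does exactly one draw suffice for large $n$ when $h\ge(2+\varepsilon)\sqrt n$ and $n\mid h!$? (d) What changes if a coalition can also alter the set of participants by feigning omissions?
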